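# On the Computational Complexity of Rank Regression from a Crowd

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rank regression from $M$ random comparisons among $N$ Gaussian samples in $\mathbb R^d$. Each comparison is made by an anonymous expert, drawn from an arbitrary population of Bradley–Terry, Thurstone, or noiseless linear rankers. We show that the comparison probabilities can be learned to accuracy $\epsilon$ in polynomial time once $N\ge \mathrm{poly}(d/\epsilon)$ and $M\ge N\,\mathrm{poly}(d/\epsilon)$. The guarantee does not depend on the number of experts, their separation, or their noise levels. Under the learning with errors assumption, no polynomial-time algorithm achieves this from categorical labels of independent samples, or from comparisons that never reuse a sample.

## 1. Introduction

In rank regression, a learner sees the features of $N$ samples and the outcomes of $M$ comparisons between them, and must predict how new samples compare. Kadıoğlu et al. [1] analyze this problem for Gaussian features and one linear oracle, whose direction they recover from roughly $dN/\epsilon^2$ random comparisons.

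In applications such as grading disease severity, labels come from many experts who need not agree. The standard model for such a crowd gives each expert her own parameter vector. In economics it is known as mixed logit or mixed probit [2].

Disagreement creates a computational difficulty. Opposing preferences can cancel in all low-order moments, including the first moment used in [1]. Polynomial regression learns a general crowd in time $d^{\mathrm{poly}(1/\epsilon)}$, and statistical query lower bounds rule out polynomial time [5]. These bounds, however, concern independent examples, whereas comparisons that share a sample are dependent. Kadıoğlu et al. treat this dependence as an obstacle to their analysis. They close by asking when comparisons outperform categorical labels.

Our main contribution is to show that the dependence makes the problem tractable. We give a fully polynomial algorithm for every mixed logit or probit model, in the sampling regime of [1], where each sample is compared $\mathrm{poly}(d/\epsilon)$ times. For separated noiseless experts it also recovers every expert's direction. We then prove that the same task is cryptographically hard from categorical labels or disjoint pairs. Comparisons that reuse samples therefore have a superpolynomial advantage over both.

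## 2. Related Work

With *one expert* and independent pairs, the problem is logistic or probit regression, for which sharp rates are known [6, 7]. Dependent pairs have been handled through U-statistics [8] and direct concentration arguments [1]. Work on *mixtures of rankings* without features typically uses several comparisons by the same respondent [9, 10]. We use no information about who made a comparison.

*Query access* allows a learner to find large Fourier coefficients [11, 12] and to learn two-layer ReLU networks [13]. It also gives agnostic learners for Gaussian multi-index models, in time exponential in $\mathrm{poly}(1/\epsilon)$ [14]. On the Boolean cube, correlated examples can sometimes replace queries [15, 16].

*Implicit moment methods* [17, 18] build small subspaces of high-order tensors, one index at a time. For positive combinations of ReLUs they run in time polynomial in dimension and width and exponential in $\mathrm{poly}(1/\epsilon)$ [18], and a fully polynomial algorithm is now known [19]. Positivity is unavailable here, because reversing an expert negates her contribution.

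Closest to our problem are *mixtures of linear classifiers* [3]. For $K$ equally weighted, $\Delta$-separated experts, Chen et al. [4] need time $\min\{d^{O(\log K/\Delta^2)},(d/\Delta)^{O(K)}\}$. Diakonikolas et al. [5] prove a qualitatively matching statistical query lower bound.

We borrow several techniques. The recursion in Lemma 8 is that of [17, 18], and a similar one appears in quantum tomography [20]. Lemma 9 is a form of rounding by random contraction [21]. The last stage uses Fourier representation and greedy approximation as in [22]. Our reductions lift lattice samples to Gaussians as in [25, 26]. The main new steps are Lemma 7, which connects every important frequency to the origin, and the search that follows these connections.

## 3. Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors and for the spectral norm of operators. Inner products are conjugate-linear in the first argument, and $u\cdot v$ is bilinear contraction. The letter $C$ denotes absolute constants that may change between occurrences. We set
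$$e_\omega(x)=e^{i\omega^\top x},\qquad \ell(\eta)=\sqrt{\log(1/\eta)}.$$
For independent samples $X,X'$, let $D=X-X'$. The norms $\|\cdot\|_X$ and $\|\cdot\|_D$ are the $L^2$ norms under the laws of $X$ and $D$. Inner products of functions refer to $X$ unless subscripted. We define
$$\hat g(\omega)=\mathbb E\big[g(D)e^{-i\omega^\top D}\big].$$
Running times count operations on real numbers.

**Generative Model.** The features $X_1,\dots,X_N$ are i.i.d. $\mathcal N(\mu,\Sigma)$, with $\mu$ and $\Sigma\succ0$ unknown. The pairs $(I_m,J_m)$, $m\le M$, are i.i.d. uniform on $[N]^2$. For each $m$, an unobserved expert $(\beta,\phi)$ is drawn independently from an unknown distribution $\pi$. She reports $Y_m\in\{\pm1\}$ with conditional mean $\phi(\beta^\top(X_{I_m}-X_{J_m}))$.

Each link $\phi:\mathbb R\to[-1,1]$ is *admissible*. This means that

* it is odd and non-decreasing, and
* its restriction to $(0,\infty)$ extends holomorphically to the sector $|\arg t|<\pi/4$, with modulus at most $2$.

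Examples are $\tanh(t/2)$ (Bradley–Terry), $\operatorname{erf}(t)$ (Thurstone), and $\operatorname{sign}(t)$ (noiseless). Admissibility is preserved when the argument is rescaled, so we may take $\|\beta\|=1$. There is no other assumption on $\pi$.

**Estimation.** The target is the crowd's vote margin
$$F(z)=\int\phi(\beta^\top z)\,d\pi(\beta,\phi).$$
The learner must output an efficiently evaluable $h$ with $\|h-F\|_D\le\epsilon$. Then $\operatorname{sign}h$ predicts new comparisons with error within $\epsilon$ of the Bayes error.

Our estimator uses *cycles*. A cycle consists of four distinct samples $X,X',V,V'$ and the four labels comparing each of $X,X'$ with each of $V,V'$.

## 4. Technical Preliminary

In this section $X\sim\mathcal N(0,I)$. For a standard Gaussian vector $\Xi$, define the Hermite tensors and coefficients
$$H_a(x)=\mathbb E\,(x+i\Xi)^{\otimes a}/\sqrt{a!},\qquad \psi_a=\mathbb E[\psi(X)H_a(X)].$$
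The first three lemmas are classical.

**Lemma 1 (Hermite expansions [27]).**

(i) $\langle\psi,\psi'\rangle=\sum_a\langle\psi_a,\psi'_a\rangle$. Moreover,
$$(e_\theta)_a=e^{-\|\theta\|^2/2}\frac{(i\theta)^{\otimes a}}{\sqrt{a!}},\qquad \sum_{a>k}\|(e_\theta)_a\|^2\le e^{\|\theta\|^2}2^{-k}.$$

(ii) For a tensor $u$ of order $a$, the polynomial $p_u=u\cdot H_a$ satisfies $\|p_u\|_X\le\|u\|$ and $\langle p_u,\psi\rangle=\langle u,\psi_a\rangle$. Its unbiased estimate $u\cdot(X+i\Xi)^{\otimes a}/\sqrt{a!}$ has second moment at most $2^a\|u\|^2$.

(iii) For a symmetric tensor $T$ of order $n$ and $0<\varrho<1$,
$$T\cdot H_n(\sqrt\varrho\,x+\sqrt{1-\varrho}\,y)=\sum_a\sqrt{b_{n,a}}\;T\cdot\big(H_a(x)\otimes H_{n-a}(y)\big),$$
where $b_{n,a}=\binom na\varrho^a(1-\varrho)^{n-a}$.

**Lemma 2 (Hypercontractivity [27]).** For $q\ge2$, the Ornstein–Uhlenbeck operator with correlation $(q-1)^{-1/2}$ is a contraction from $L^2$ to $L^q$. In particular, polynomials of degree at most $k$ satisfy $\|p\|_{L^q}\le(q-1)^{k/2}\|p\|_{L^2}$.

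**Lemma 3 (Cartan's estimate [28, Ch. I, Thm. 11]).** Let $G$ be holomorphic on $|\zeta|\le6\rho$, with $|G|\le S$. Then $|G(r)|\ge|G(0)|^9/S^8$ for all $r\in[0,\rho]$ outside a set of measure $\rho/8$.

We also need two elementary facts, proved in Appendix A.

**Lemma 4.** If $p,q$ are polynomials of degree at most $k$ and $\|v-v'\|\ge8\sqrt k$, then
$$|\langle e_vp,e_{v'}q\rangle|\le e^{-\|v-v'\|^2/4}\|p\|_X\|q\|_X.$$
The same holds under the law of $D$.

**Lemma 5.** For $0<\delta<1$ there is a complex measure $m$ of total variation at most $C\delta^{-3}$ such that $F_\delta=\int e_\xi\,dm(\xi)$ satisfies $\|F-F_\delta\|_D\le\delta$.

## 5. Main Results

**Theorem 1.** There are an absolute constant $C$ and a randomized algorithm with the following property. Let $0<\epsilon<1$, and suppose that
$$N\ge(2d/\epsilon)^C,\qquad M\ge N(2d/\epsilon)^C.$$
For every $\mu$, $\Sigma$, and $\pi$, with probability at least $0.9$ the algorithm outputs $h$ with $\|h-F\|_D\le\epsilon$. It runs in time polynomial in $N$ and $M$, and $h$ can be evaluated in time $\mathrm{poly}(d/\epsilon)$.

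At the smallest permitted $N$ and $M$, the total cost is $\mathrm{poly}(d/\epsilon)$. The crowd may be infinite, and it may mix noiseless experts with arbitrarily noisy ones.

Individual experts are not identifiable in general, since opposite experts cancel. For separated noiseless experts, the method recovers them with polynomial dependence on the separation.

**Corollary 1.** Let the features be $\mathcal N(0,I)$. Suppose the crowd consists of noiseless experts with unit vectors $\beta_j$, each of probability at least $w$, and $\|\beta_j\pm\beta_{j'}\|\ge\Delta$ for $j\ne j'$. Then, with probability $0.9$, all $\beta_j$ can be recovered to accuracy $\epsilon$, with $N$, $M$, and time polynomial in $d,1/w,1/\Delta,1/\epsilon$.

Our lower bounds use the learning with errors (LWE) assumption with binary secrets. It follows from the worst-case quantum hardness of approximating lattice problems within all polynomial factors [23, 24].

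**Assumption 1.** For every constant $c$ there are a modulus $q\ge n^c$ and a noise law of magnitude at most $q/n^c$ such that, for uniform $s\in\{0,1\}^n$, polynomially many samples $(a,\,s^\top a+\text{noise}\bmod q)$ with uniform $a\in\mathbb Z_q^n$ are computationally indistinguishable from uniform.

**Theorem 2.** Let the features be $\mathcal N(0,I)$. Under Assumption 1, no $\mathrm{poly}(d)$-time learner attains accuracy $d^{-3}$ with probability $1/2$ in either of the following settings.

(a) The crowd has at most $d$ noiseless experts. The data are categorical labels $\operatorname{sign}(\beta^\top X)$ of independent samples, or comparisons of disjoint pairs.

(b) The crowd has two experts whose links are odd, increasing, and continuously differentiable, but not necessarily admissible. The data are comparisons with any amount of reuse.

Appendices I and J prove Corollary 1 and Theorem 2. Part (b) shows that Theorem 1 cannot extend to all the links that [1] allows for a single expert.

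Part (a) also gives a trade-off between samples and comparisons. If $N\ge100M^2$, random pairs are disjoint with probability at least $0.98$. Thus a polynomial budget of comparisons that suffices on a small pool of samples fails on a large one.

There is also evidence that labeling each sample repeatedly does not help. In the planar construction of [5], an odd number $K$ of experts are equally spaced on a circle in a hidden plane. Their votes on any sample sum to $\pm1$. Even the complete tally is therefore a binary label orthogonal to all polynomials of degree below $K$, and the statistical query bound of [5, Section 3] applies to it.

## 6. Proof of Theorem 1

The proof has three stages. We first show that every frequency at which $\hat F$ is large leaves a trail in the cycle statistics, starting at the origin. We then follow these trails by local search. Finally, we assemble $h$ from functions concentrated near the frequencies found.

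We begin by extracting cycles; the proof is in Appendix B.

**Lemma 6.** Let $N\ge Cd^2L^2$ and $M\ge CL^3N$. With probability $0.98$, one can compute $L$ vertex-disjoint cycles, and an affine change of coordinates after which the feature law is within total variation $1/(400L)$ of $\mathcal N(0,I)$. Neither choice depends on the features or labels of the selected cycles.

The change of coordinates preserves the model. By coupling, it suffices to learn to accuracy $\epsilon/2$, with probability $0.99$, from $L=\mathrm{poly}(d/\epsilon)$ independent cycles with standard Gaussian features. Indeed, take $L\ge\epsilon^{-2}$ and clip $h$ to $[-1,1]$. Returning to the true feature law then adds at most $\epsilon^2/2$ to the squared error. We work in this setting from now on, and rename $\epsilon/2$ as $\epsilon$.

Each subroutine uses fresh cycles and estimates expectations by medians of means. Its cost is polylogarithmic in the inverse failure probability. There are polynomially many calls, so we suppress these probabilities and take a union bound.

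**Shift families.** A *shift family* is a random real function
$$\psi(x)=g(x-\sigma U),\qquad \sigma^2\in\{1/2,1\},\qquad \mathbb E\|\psi\|_X^2\le1,$$
where $U\sim\mathcal N(0,I)$ is independent of the possibly random function $g$. Its *energy* at a function $w$ is $Q(w)=\mathbb E|\langle w,\psi\rangle|^2$.

A *sampler with bound $B\ge 1$* produces independent triples $(X,X',Z)$, in which $X,X'$ are independent standard Gaussians and
$$\mathbb E[Z\mid X,X']=\mathbb E_\psi[\psi(X)\psi(X')],\qquad \mathbb EZ^4\le B.$$

The *cycle family* is $\psi(x)=F(x-V)F(x-V')$. It is a shift family with $\sigma^2=1/2$, since $(V+V')/2$ is independent of $V-V'$. The product of the four labels of a cycle gives a sampler with $B=1$.

The large values of $\hat F$ may all lie far from the origin. The next lemma shows that the cycle family nonetheless has energy along a segment that starts at the origin and points toward each of them.

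**Lemma 7.** There is an absolute constant $C_0$ such that the following holds for $\eta\le1/2$ and $\eta_1\le\eta^{C_0}$. If $|\hat F(\omega)|\ge\eta$, then for every $t\in[0,1/100]$ there is a $\theta$ with
$$\|\theta-t\omega\|\le\ell(\eta_1),\qquad Q(e_\theta)\ge\eta_1,$$
where $Q$ is the energy of the cycle family.

Appendix C contains the proof. Admissibility forces most nearby multiples of $\omega$ to be important as well. Multiplying two translates of $F$ produces differences of frequencies, and these differences fill a segment.

**Local search.** For a shift family and a center $c\in\mathbb R^d$, let
$$\Gamma_a=\mathbb E\big[(e_{-c}\psi)_a(e_{-c}\psi)_a^*\big].$$
These are positive semidefinite operators on $(\mathbb C^d)^{\otimes a}$, with total trace at most $1$. They are too large to write down, but they can be compressed.

**Lemma 8.** Given a sampler, $c$, $k$, and $\delta\le1/2$, one can compute in time $\mathrm{poly}(d,B,2^k,1/\delta)$ the following objects for each $a\le k$: at most $(2^k/\delta)^C$ orthonormal tensors $u_{a,j}$, and numbers $\lambda_{a,j}>0$ with $\sum_j\lambda_{a,j}\le2$. With $\Pi_a$ the projection onto the span of these tensors:

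(a) $\|\Pi_a\Gamma_a\Pi_a-\sum_j\lambda_{a,j}u_{a,j}u_{a,j}^*\|\le\delta^2$;

(b) $\|\Gamma_a^{1/2}(I-\Pi_a)\nu^{\otimes a}\|\le\delta$ for every unit vector $\nu\in\mathbb R^d$;

(c) each $u_{a,j}$ can be contracted with a product of $a$ vectors within the same time bound.

The proof, in Appendix D, uses the shift structure to control high-order operators by lower-order ones. The next lemma, proved in Appendix E, extracts a frequency from one of the tensors.

**Lemma 9.** Let $W$ be a standard complex Gaussian vector, with $\mathbb E|W_j|^2=1$. Let $\Phi$ be a polynomial on $\mathbb C^d$ with $\mathbb E|\Phi(W)|^2\le1$. Suppose that $\theta\in\mathbb R^d$ and $|\Phi(\theta)|e^{-\|\theta\|^2/2}\ge\eta$, where $\eta\le1/2$. Then
$$\Pr\left(\Big\|\frac{\nabla\Phi}{\Phi}(W/\sqrt3)-\theta\Big\|\le C\ell(\eta)\right)\ge\frac{\eta^8e^{-6\|\theta\|^2}}{16}.$$

Together, these lemmas give a search routine whose accuracy does not depend on its search radius.

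**Lemma 10.** There are absolute constants $C_1,C_2\ge1$, and for each $A\ge1$ a number $\eta_A>0$, such that the following holds. Given a sampler, a center $c$, and $\eta\le\eta_A$, one can compute in time $\mathrm{poly}(d,B)\,\eta^{-O(A^2)}$ a list of points such that:

(i) every $\theta$ with $Q(e_\theta)\ge\eta$ and $\|\theta-c\|\le A\ell(\eta)$ is within $C_1\ell(\eta)$ of the list;

(ii) for each listed $v$ there is a polynomial $p$ of degree at most $C_2\ell(\eta)^2$ with $\|p\|_X\le1$ and $Q(e_vp)\ge\eta^2$.

Property (i) prevents errors from accumulating along a trail, and property (ii) limits the number of points visited. Applying the routine repeatedly yields the next lemma. Appendices F and G prove both statements.

**Lemma 11.** For $\eta\le1/2$, one can compute in time $\mathrm{poly}(d/\eta)$ a list such that every $\omega$ with $|\hat F(\omega)|\ge\eta$ is within $C\ell(\eta)$ of it.

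**Assembling the predictor.** Knowing a frequency this accurately is enough to find a correlated function, as shown in Appendix H.

**Lemma 12.** There is an absolute constant $C_4\ge1$ such that the following holds for $\eta\le1/2$ and $\alpha=\eta^{C_4}$. Let $R$ be a real function with $\|R\|_D\le1$, and suppose we have a sampler for $\psi(x)=R(x-U)$. Given $v$, one can compute in time $\mathrm{poly}(d,B,1/\eta)$ a list of efficiently evaluable *atoms*
$$\pm\operatorname{Re}(e_vp),\quad\pm\operatorname{Im}(e_vp),\qquad \deg p\le C_4\ell(\eta)^2,\quad\|p\|_D\le2.$$
If $|\hat R(\xi)|\ge\eta$ for some $\xi$ within $2C_1\ell(\eta)$ of $v$, then some listed atom $w$ has $\langle w,R\rangle_D\ge5\alpha$.

We now finish the proof. Let $\eta=c_0\epsilon^8$ for a small absolute constant $c_0$, and put $\ell=\ell(\eta)$ and $\alpha=\eta^{C_4}$. Let $\mathcal L$ be the list of Lemma 11 at threshold $\eta/2$. Start from $h=0$, and repeat the following steps with $R=F-h$.

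1. Form a base set from $\mathcal L$ and the points $\pm v$, for every center $v$ of an atom used so far.
2. Apply Lemma 10 to the family $R(x-U)$ at every base point, with threshold $\eta^2$ and the constant $A$ fixed below.
3. Apply Lemma 12 at every point returned. The candidates are the resulting atoms and the function $-h$.
4. Estimate $\langle w,R\rangle_D$ within $\alpha$ for every candidate $w$. If some estimate is at least $4\alpha$, replace $h$ by $h+\alpha w$. Otherwise stop.

*Running time.* Inductively $\|R\|_D\le1$, so every candidate has norm at most $2$. An update decreases $\|R\|_D^2$ by at least $6\alpha^2-4\alpha^2$. Hence there are at most $\alpha^{-2}$ updates. The function $h$ is always a combination of atoms whose coefficients sum to at most $1/\alpha$ in absolute value.

By Lemma 2, $\mathbb E\,h(D)^8\le\eta^{-C}$. Let $Y,Y'$ be the labels comparing $X,X'$ with $V$ in a cycle. Then
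$$Z=\big(Y-h(X-V)\big)\big(Y'-h(X'-V)\big)$$
gives the required sampler, with $B\le\eta^{-C}$. The estimates in step 4 average $w(D)(Y-h(D))$, which has polynomial variance for the same reason. All steps therefore take time $\mathrm{poly}(d/\epsilon)$.

*Correctness.* Suppose $|\hat R(\xi)|\ge\eta$. Then $|\hat F(\xi)|\ge\eta/2$ or $|\hat h(\xi)|\ge\eta/2$. In the first case, $\xi$ is within $C\ell$ of $\mathcal L$. For the second, let $\rho$ be the distance from $\xi$ to the points $\pm v$ used so far. If $\rho\ge8\sqrt{C_4}\,\ell$, Lemma 4 gives $|\hat h(\xi)|\le(2/\alpha)e^{-\rho^2/4}$, so again $\rho\le C\ell$.

Thus $\xi$ is within $A\ell$ of the base set, for an absolute constant $A$. Since $C_1$ and $C_4$ do not depend on $A$, this choice is not circular. We take $c_0$ small enough that $\eta^2\le\eta_A$.

For the family $R(x-U)$, Jensen's inequality gives $Q(e_\xi)\ge|\hat R(\xi)|^2\ge\eta^2$. Step 2 therefore finds a point within $\sqrt2C_1\ell$ of $\xi$. Step 3 finds an atom of correlation at least $5\alpha$, and the algorithm does not stop.

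At termination, then, $|\hat R|<\eta$ everywhere and $\langle -h,R\rangle_D<5\alpha$. Lemma 5 with $\delta=\epsilon^2/2$ gives
$$\|R\|_D^2=\langle F-F_\delta,R\rangle_D+\langle F_\delta,R\rangle_D+\langle-h,R\rangle_D\le\delta+C\delta^{-3}\eta+5\alpha\le\epsilon^2,$$
provided $c_0$ is small enough. ∎

## 7. Conclusion

Reusing samples in comparisons makes every mixed logit or probit model with Gaussian features learnable in polynomial time. Under LWE, independent categorical labels and disjoint comparisons do not. This gives a computational answer to the question of [1] about when comparisons are preferable.

Our polynomial has a large degree, which we have not optimized, and we report no experiments. The predictor is a sum of modulated polynomials rather than a mixture of experts. Non-Gaussian features remain open. So does the range $\sqrt N\ll M\lesssim N$, where samples are reused but short cycles are rare.

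## References

1. B. Kadıoğlu, P. Tian, J. Dy, D. Erdoğmuş, S. Ioannidis. On the sample complexity of rank regression from pairwise comparisons. arXiv:2105.01463.
2. D. McFadden, K. Train. Mixed MNL models for discrete response. *J. Applied Econometrics*, 2000.
3. Y. Sun, S. Ioannidis, A. Montanari. Learning mixtures of linear classifiers. ICML, 2014.
4. A. Chen, A. De, A. Vijayaraghavan. Algorithms for learning a mixture of linear classifiers. ALT, 2022.
5. I. Diakonikolas, D. Kane, Y. Sun. SQ lower bounds for learning mixtures of linear classifiers. arXiv:2310.11876.
6. D. Hsu, A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. arXiv:2307.04191.
7. H. Chardon, M. Lerasle, J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
8. S. Clémençon, G. Lugosi, N. Vayatis. Ranking and empirical minimization of U-statistics. *Ann. Statist.*, 2008.
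9. S. Oh, D. Shah. Learning mixed multinomial logit model from ordinal data. arXiv:1411.0073.
10. C. Mao, Y. Wu. Learning mixtures of permutations: groups of pairwise comparisons and combinatorial method of moments. arXiv:2009.06784.
11. O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC, 1989.
12. E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 1993.
13. S. Chen, A. Klivans, R. Meka. Efficiently learning one hidden layer ReLU networks from queries. NeurIPS, 2021.
14. I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616.
15. N. Bshouty, E. Mossel, R. O'Donnell, R. Servedio. Learning DNF from random walks. *JCSS*, 2005.
16. E. Cornacchia, D. Mikulincer, E. Mossel. The benefits of temporal correlations: SGD learns k-juntas from random walks efficiently. arXiv:2605.10237.
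17. A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022.
18. I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
19. I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
20. M. Cramer et al. Efficient quantum state tomography. *Nature Communications*, 2010.
21. B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC, 2015.
22. A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
23. O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 2009.
24. Z. Brakerski, A. Langlois, C. Peikert, O. Regev, D. Stehlé. Classical hardness of learning with errors. STOC, 2013.
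25. A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. FOCS, 2022.
26. M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.
27. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
28. B. Ya. Levin. *Distribution of Zeros of Entire Functions*. AMS, 1980.

## Appendix A. Proofs of Lemmas 4 and 5

*Lemma 4.* Put $w=v'-v$ and $\rho=\|w\|$. Let $p^*$ be $p$ with conjugated coefficients. A contour shift gives
$$\langle e_vp,e_{v'}q\rangle=e^{-\rho^2/2}\,\mathbb E[p^*(X+iw)\,q(X+iw)].$$
On polynomials of degree at most $k$, a unit directional derivative has operator norm at most $\sqrt k$. Taylor's formula thus gives $\|q(\cdot+iw)\|_X\le e^{\rho\sqrt k}\|q\|_X$, and likewise for $p^*$. The claim follows from Cauchy–Schwarz and $2\rho\sqrt k\le\rho^2/4$. Passing to the law of $D$ multiplies $\rho$ by $\sqrt2$. ∎

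*Lemma 5.* Let $\phi_0=\phi\,\mathbb 1_{[-K,K]}$, and let $\phi_1$ be its convolution with the $\mathcal N(0,s^2)$ density. The function $\phi_0$ has modulus at most $1$ and variation at most $4$, so
$$\int|\phi_0(t)-\phi_0(t-v)|^2dt\le8|v|.$$
Consequently $\mathbb E|\phi-\phi_1|^2(\beta^\top D)\le C(K^{-2}+s)$. The Fourier transform of $\phi_1$ has $L^1$ norm at most $CK/s$. Take $K=C/\delta$ and $s=\delta^2/C$, and average over $\pi$. ∎

## Appendix B. Proof of Lemma 6

Whiten using the empirical mean and covariance of half of the samples. With probability $0.99$, the fitted Gaussian has relative entropy $O(d^2/N)$ from the true one. Pinsker's inequality gives the claimed total variation bound.

Split the other half into $4L$ blocks of size $n=\lfloor N/(8L)\rfloor$. Split the comparisons into $4L$ batches of size $m=\lfloor M/(4L)\rfloor$. Assign four blocks and four batches to each desired cycle.

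For one such assignment, let $S$ count the quadruples of comparisons, one from each batch, in which the $j$th starts in block $j$ and ends where the next starts, cyclically. Then $\mathbb ES=(mn/N^2)^4$.

Consider pairs of quadruples that share exactly a given set of $e\ge1$ comparisons, which span $v\ge e$ vertices. Their contribution to $\mathbb ES^2/(\mathbb ES)^2$ is at most
$$(N^2/m)^en^{-v}\le\big(N^2/(mn)\big)^e.$$
Quadruples that share no comparison are independent. By Chebyshev's inequality,
$$\Pr(S=0)\le15N^2/(mn)\le1/(100L).$$
A union bound gives all $L$ cycles, selected using indices alone. Since $F$ is odd, any comparison can be reversed by negating its label. ∎

## Appendix C. Proof of Lemma 7

For $\zeta\in\mathbb C$, define
$$\chi_\zeta(x)=\mathbb E_V\big[F(x-V)e^{-i\zeta\omega^\top(x-V)}\big].$$
This is entire in $\zeta$ and has modulus at most $1$ for real $\zeta$. Also $\mathbb E\chi_1(X)=\hat F(\omega)$.

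**Step 1: a bound independent of $\omega$.** We claim that
$$\mathbb E|\chi_\zeta(X)|\le C\qquad\text{for }|\zeta-1|\le1/4.\tag{1}$$
By linearity, it suffices to treat one expert. Write $\omega=a\beta+\omega_\perp$ with $\omega_\perp\perp\beta$. Put $y=\beta^\top x$, and let $\gamma$ be the standard normal density. Then
$$\chi_\zeta(x)=e^{-i\zeta\omega_\perp^\top x-\zeta^2\|\omega_\perp\|^2/2}\int\phi(v)e^{-i\zeta av}\gamma(v-y)\,dv.$$
The two factors are independent when $x=X$. The first has expected modulus
$$\exp\Big(\tfrac12\big((\operatorname{Im}\zeta)^2-\operatorname{Re}(\zeta^2)\big)\|\omega_\perp\|^2\Big)\le1.$$

Let $\kappa=1/\zeta$. For real $\zeta>0$, a substitution shows that the second factor equals
$$\kappa\int\phi(\kappa v)e^{-iav}\gamma(\kappa v-y)\,dv.$$
Extend $\phi$ to the sector, and by oddness to the opposite sector. Both expressions are then holomorphic on $|\arg\zeta|<\pi/4$, so they agree there. The modulus is at most
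$$2|\kappa|\int|\gamma(\kappa v-y)|\,dv=\frac{2|\kappa|}{\sqrt{\operatorname{Re}(\kappa^2)}}\exp\left(\frac{y^2(\operatorname{Im}\kappa)^2}{2\operatorname{Re}(\kappa^2)}\right)\le Ce^{y^2/28},$$
because $|\sin\arg\kappa|\le1/4$. This has bounded Gaussian expectation, which proves (1).

**Step 2: two important multiples with a prescribed difference.** By (1) and Cauchy's formula, $S(x)=\sup_{|\zeta-1|\le1/8}|\chi_\zeta(x)|$ has mean at most $C$. Moreover $\Pr(|\chi_1(X)|\ge\eta/2)\ge\eta/2$. With probability at least $\eta/4$, we therefore have both $|\chi_1(X)|\ge\eta/2$ and $S(X)\le C/\eta$.

For each such $x$, apply Lemma 3 with $\rho=1/48$. It gives $|\chi_{1+r}(x)|\ge\eta^C$ for $r\in[0,\rho]$ outside a set of measure $\rho/8$. Fix $t\le1/100<\rho/2$. For $r$ uniform on $[0,\rho/2]$, both $r$ and $r+t$ avoid this set with probability at least $1/2$. Averaging over $x$ and $r$, we find a value of $r$ for which
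$$q=\overline{\chi_{1+r}}\,\chi_{1+r+t}\qquad\text{satisfies}\qquad\|q\|_X^2\ge\eta^C.$$

**Step 3: a small frequency of $q$.** Apply Lemma 5 with $\delta=\|q\|_X^2/6$. Define $\chi^\delta_\zeta$ and $q^\delta$ using $F_\delta$ in place of $F$. For real $\zeta$, Jensen's inequality gives $\|\chi_\zeta-\chi_\zeta^\delta\|_X\le\delta$, so $\mathbb E|q-q^\delta|\le3\delta$. Since $|q|\le1$, we get $|\langle q^\delta,q\rangle|\ge3\delta$.

On the other hand,
$$\chi^\delta_\zeta=\int e^{-\|\xi-\zeta\omega\|^2/2}\,e_{\xi-\zeta\omega}\,dm(\xi).$$
Multiply two such representations and use $\|\xi_1\|^2+\|\xi_2\|^2\ge\|\xi_2-\xi_1\|^2/2$. This gives
$$3\delta\le C\delta^{-6}\sup_\xi e^{-\|\xi\|^2/4}|\langle e_\xi,q\rangle|.$$
Both factors in the supremum are at most $1$. Hence some $\xi$ has $\|\xi\|^2\le C\log(1/\eta)$ and $|\langle e_\xi,q\rangle|\ge\eta^C$.

Finally, the definition of $\chi$ gives
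$$e_{t\omega}(x)q(x)=\mathbb E_{V,V'}\big[F(x-V)F(x-V')\,e^{-i(1+r)\omega^\top V+i(1+r+t)\omega^\top V'}\big].$$
By Jensen's inequality, $Q(e_{t\omega+\xi})\ge|\langle e_\xi,q\rangle|^2$. Take $\theta=t\omega+\xi$ and $C_0$ large enough. ∎

## Appendix D. Proof of Lemma 8

**Construction.** Fix a threshold $\tau\le\delta^2$, chosen below. Let $P_0$ be the identity on $\mathbb C$, and let $P_a=\Pi_{a-1}\otimes I$. At stage $a$, estimate $P_a\Gamma_aP_a$ within $\tau$ in trace norm by a Hermitian matrix on the range of $P_a$. Keep its eigenpairs $(\lambda_{a,j},u_{a,j})$ with $\lambda_{a,j}>\tau$.

The retained eigenvalues sum to at most $2$, so there are at most $2/\tau$ of them. Property (a) holds, and
$$\|(P_a-\Pi_a)\Gamma_a(P_a-\Pi_a)\|\le2\tau.\tag{2}$$
We store each $u_{a,j}$ by its at most $2d/\tau$ coordinates in the product basis of the range of $P_a$. Contractions can then be computed recursively, which proves (c).

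For basis tensors $u,u'$, the entry to be estimated is
$$\langle u,\Gamma_au'\rangle=\mathbb E\big[Z\,\overline{(e_cp_u)(X)}\,(e_cp_{u'})(X')\big].$$
Replace $p_u,p_{u'}$ by independent copies of the estimates in Lemma 1(ii), which are computable by (c). By Cauchy–Schwarz and Lemma 2, the resulting variable has second moment at most $\sqrt B\,36^a$. The total cost is thus $\mathrm{poly}(d,B,2^k,1/\tau)$.

**Proof of (b).** Up to a phase that does not depend on $x$, the function $e_{-c}\psi$ equals $(e_{-c}g)(x-\sigma U)$. Put $\varrho=1/(1+\sigma^2)\in\{1/2,2/3\}$. Let $T_n$ be the Hermite coefficients of $z\mapsto(e_{-c}g)(z/\sqrt\varrho)$, so that $\sum_n\mathbb E\|T_n\|^2\le1$.

Lemma 1(iii) and orthogonality in $U$ give, for every tensor $w$ of order $a$,
$$\langle w,\Gamma_aw\rangle=\sum_{n\ge a}b_{n,a}\,\mathbb E\|T_n[\bar w]\|^2.\tag{3}$$
Here $T_n[\bar w]$ denotes contraction over $a$ indices. The binomial weights satisfy
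$$3^{-n}\le b_{n,a}\le\min\{1,\,2^a(3/4)^n\},$$
where the last bound follows from $\sum_a2^{-a}b_{n,a}=(1-\varrho/2)^n$.

Further contraction with a unit vector $\nu$ cannot increase a norm. Split the sum (3) at $n_0$. For $w$ of order $a'\le a\le k$ with $\|w\|\le1$, we obtain
$$\big\|\Gamma_a^{1/2}(w\otimes\nu^{\otimes(a-a')})\big\|^2\le3^{n_0}\langle w,\Gamma_{a'}w\rangle+2^k(3/4)^{n_0}.\tag{4}$$

Choose $n_0=O(k+\log(1/\delta))$ so that the last term is at most $\delta^2/(2(k+1)^2)$. Set $\tau=3^{-n_0}\delta^2/(4(k+1)^2)$. By telescoping,
$$(I-\Pi_a)\nu^{\otimes a}=\sum_{a'=0}^a\big((P_{a'}-\Pi_{a'})\nu^{\otimes a'}\big)\otimes\nu^{\otimes(a-a')}.$$
By (2) and (4), $\Gamma_a^{1/2}$ maps each summand to a vector of norm at most $\delta/(k+1)$. This proves (b). ∎

## Appendix E. Proof of Lemma 9

Let $\Psi(w)=\Phi(\theta+w)e^{-\theta^\top w-\|\theta\|^2/2}$. A change of variables gives $\mathbb E|\Psi(W)|^2\le1$. By hypothesis, $|\Psi(0)|\ge\eta$.

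The homogeneous parts of $\Psi$ are orthogonal under $W$. Let $m_j$ be their squared norms, and put $W'=W/\sqrt3$ and $J=\lceil2\log_3(1/\eta)\rceil$. Then
$$S:=\mathbb E|\Psi(W')|^2=\sum_j3^{-j}m_j\ge\eta^2,$$
$$\mathbb E\|\nabla\Psi(W')\|^2=\sum_jj\,3^{1-j}m_j\le3JS+3J\,3^{-J}\le6JS.$$
The set $E=\{\|\nabla\Psi\|^2<12J|\Psi|^2\}$ therefore satisfies $\mathbb E[|\Psi(W')|^2\mathbb 1_{W'\in E}]\ge S/2$.

By the mean value property, the Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ maps $\Psi$ to $\Psi(\cdot/\sqrt3)$. Lemma 2 thus gives $\mathbb E|\Psi(W')|^4\le1$. By Cauchy–Schwarz, $\Pr(W'\in E)\ge\eta^4/4$.

The likelihood ratio of $\theta+W'$ with respect to $W'$ has second moment $e^{6\|\theta\|^2}$. Applying Cauchy–Schwarz again,
$$\Pr(W'\in\theta+E)\ge\eta^8e^{-6\|\theta\|^2}/16.$$
For $w\in E$, the vector $(\nabla\Phi/\Phi)(\theta+w)-\theta$ equals $(\nabla\Psi/\Psi)(w)$, whose norm is at most $\sqrt{12J}$. ∎

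## Appendix F. Proof of Lemma 10

Write $\ell=\ell(\eta)$. Run Lemma 8 at $c$ with $k=\lceil4A^2\ell^2\rceil$ and $\delta=\eta^2$. Let $\theta$ be as in (i), and put $t_a=(e_{\theta-c})_a$. Lemma 1(i) and Minkowski's inequality give
$$\sqrt\eta\le\sum_{a\le k}\|\Gamma_a^{1/2}t_a\|+\big(e^{A^2\ell^2}2^{-k}\big)^{1/2}.$$
For small $\eta$, the last term is at most $\sqrt\eta/2$. So some $a\le k$ has $\|\Gamma_a^{1/2}t_a\|\ge\sqrt\eta/(2k+2)$. By Lemma 8(b) and then (a),
$$\sum_j\lambda_{a,j}|\langle u_{a,j},t_a\rangle|^2\ge\Big(\frac{\sqrt\eta}{2k+2}-\eta^2\Big)^2-\eta^4\ge2\eta^2,$$
provided $\eta_A$ is small enough. Since $\sum_j\lambda_{a,j}\le2$ and $\|t_a\|\le1$, it follows that
$$\max_j|\langle u_{a,j},t_a\rangle|\ge\eta,\qquad\max_j\lambda_{a,j}\ge2\eta^2.\tag{5}$$

**Candidates.** For every retained tensor $u$, of order $a$, let $\Phi(w)=\bar u\cdot w^{\otimes a}/\sqrt{a!}$. Generate $Cd\log(3A)\,\eta^{-8-6A^2}$ independent candidates
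$$c+\operatorname{Re}\frac{\nabla\Phi}{\Phi}(W/\sqrt3),$$
discarding any for which the denominator vanishes. Lemma 8(c) makes this efficient.

We have $\mathbb E|\Phi(W)|^2\le1$ and $|\Phi(\theta-c)|e^{-\|\theta-c\|^2/2}=|\langle u,t_a\rangle|$. By (5) and Lemma 9, for one of the tensors each draw lands within $C\ell$ of $\theta$ with probability at least $\eta^{8+6A^2}/16$. This constant $C$ does not depend on $A$.

The set of all $\theta$ in (i) contains an $\ell$-net of size at most $(3A)^d$. A union bound over the net shows that every such $\theta$ is within $C_1\ell$ of a candidate, where $C_1=C+1$.

**Filtering.** At each candidate $v$, run Lemma 8 with $k=\lceil4C_1^2\ell^2\rceil$ and $\delta=\eta^2$. Keep $v$ if some $\lambda_{a,j}\ge2\eta^2$.

Applying (5) with $(v,C_1)$ in place of $(c,A)$ shows that all candidates needed for (i) are kept. For a kept point, Lemma 8(a) gives a tensor $u$ with
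$$Q(e_vp_u)=\langle u,\Gamma_au\rangle\ge2\eta^2-\eta^4\ge\eta^2.$$
This is (ii). ∎

## Appendix G. Proof of Lemma 11

Set $C_3=8\sqrt{C_2}$ and $A=C_1+C_3+3$. Let $\eta_1=\eta^C$, with $C$ large enough that Lemma 7 applies and $\eta_1\le\eta_A$. Write $\ell=\ell(\eta_1)$.

Start with $\mathcal V=\{0\}$. For each unprocessed $c\in\mathcal V$, apply Lemma 10 to the cycle family with threshold $\eta_1$. Go through the returned points, adding to $\mathcal V$ each one that is more than $C_3\ell$ from all current members. When every member has been processed, output $100\,\mathcal V$.

**Termination.** By Lemma 10(ii), each added point $v$ has a function $w_v=e_vp_v$ with $\|w_v\|_X\le1$ and $Q(w_v)\ge\eta_1^2$. By Lemma 4, distinct ones have inner product at most $\eta_1^4$ in modulus.

Suppose $n=\lceil3\eta_1^{-2}\rceil$ points were added. Their Gram matrix would have norm at most $1+n\eta_1^4\le2$, so
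$$3\le\sum_vQ(w_v)\le2\,\mathbb E\|\psi\|_X^2\le2,$$
a contradiction. The search therefore makes $O(\eta_1^{-2})$ calls.

**Coverage.** At termination, every $\theta$ with $Q(e_\theta)\ge\eta_1$ that is within $A\ell$ of $\mathcal V$ is in fact within $(C_1+C_3)\ell$ of $\mathcal V$.

Let $|\hat F(\omega)|\ge\eta$. Subdivide the segment from $0$ to $\omega/100$ into steps of length at most $\ell$. Lemma 7 supplies a point of energy at least $\eta_1$ within $\ell$ of each subdivision point. The first of these is within $\ell$ of $0$, and consecutive ones are within $3\ell$ of each other. By induction, all are within $(C_1+C_3)\ell$ of $\mathcal V$. Hence $\omega$ is within $100A\ell$ of $100\,\mathcal V$. ∎

## Appendix H. Proof of Lemma 12

Let $T_a$ be the Hermite coefficients of $z\mapsto(e_{-v}R)(\sqrt2z)$, and let $t_a=(e_{\sqrt2(\xi-v)})_a$. Then $\hat R(\xi)=\sum_a\langle t_a,T_a\rangle$.

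By Lemma 1(i), we can fix $k=O(\ell(\eta)^2)$ so that the terms with $a>k$ contribute at most $\eta/2$. Some $a\le k$ then has $|\langle t_a,T_a\rangle|\ge\eta/(2k+2)$.

Run Lemma 8 at $v$ with this $k$ and $\delta=2^{-k/2}\eta/(4k+4)$. The term $n=a$ of (3) shows that $\Gamma_a\succeq2^{-a}T_aT_a^*$. By Lemma 8(b),
$$|\langle(I-\Pi_a)t_a,T_a\rangle|\le\eta/(4k+4),$$
and so $\|\Pi_aT_a\|\ge\eta/(4k+4)$. At most $\eta^{-C}$ tensors are retained, so one of them satisfies
$$\big|\big\langle e_v\,p_u(\cdot/\sqrt2),\,R\big\rangle_D\big|=|\langle u,T_a\rangle|\ge12\alpha,$$
provided $C_4$ is large enough.

For every retained $u$, average the estimates of Lemma 1(ii) over $\mathrm{poly}(2^k/\alpha)$ fixed draws of $\Xi$. This gives an explicit polynomial $p$ of degree at most $k$ with $\|p-p_u(\cdot/\sqrt2)\|_D\le\alpha$. Accuracy can be checked by sampling, and the draw repeated if needed. List the four atoms of each such $p$.

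For the tensor above, $|\langle e_vp,R\rangle_D|\ge11\alpha$. One of its four atoms therefore has correlation at least $5\alpha$. ∎

## Appendix I. Proof of Corollary 1

Let $w_j$ be the experts' probabilities, and let
$$J(a)=\frac2{\sqrt\pi}e^{-a^2}\int_0^ae^{t^2}dt.$$
This function is odd, has modulus at most $1$, and satisfies $J(a)\ge1/(Ca)$ for $a\ge1$. For a unit vector $v$ and $\rho\ge1$, Gaussian integration gives
$$S_\rho(v):=\frac{i\hat F(\rho v)}{J(\rho)}=\sum_jw_j\,e^{-\rho^2(1-c_j^2)}\frac{J(\rho c_j)}{J(\rho)},\qquad c_j=v^\top\beta_j.$$
The score $S_\rho$ is $O(\rho^2)$-Lipschitz. One comparison estimates it without bias, with variance $O(\rho^2)$.

Put $\gamma=\min(\epsilon,\Delta/5)$. For all $\rho$ above a polynomial in $1/\gamma$ and $1/w$, the experts with $\|v\pm\beta_j\|\ge\gamma$ contribute at most $C\rho e^{-\rho^2\gamma^2/2}\le w/10$ in total. Experts with $c_j\le0$ contribute non-positively. Thus $S_\rho(\beta_j)\ge0.9w$, while $S_\rho(v)\le w/10$ unless $v$ is within $\gamma$ of some $\beta_j$.

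Fix such a $\rho$ and a polynomially larger $\rho'$. Since $|\hat F(\rho'\beta_j)|\ge w/(C\rho')$, Lemma 11 returns a point within $C\sqrt{\log(C\rho'/w)}$ of $\rho'\beta_j$. If $\rho'$ is large enough, the normalization of this point has $S_\rho\ge0.8w$.

Normalize all listed points, estimate their scores within $w/10$, and keep those with estimate at least $w/2$. Every kept point is within $\gamma$ of an expert, and every expert has a kept point. Points belonging to the same expert are within $2\gamma$ of each other, and points belonging to different experts are at least $3\gamma$ apart. Output one point from each cluster. ∎

## Appendix J. Proof of Theorem 2

Add uniform noise from $[0,1)^n$ to the first component of an LWE sample, and divide the sample by $q$. This gives a pair $(a,b)$ with $a$ uniform on $[0,1)^n$. In the LWE case, $b=s^\top a+O(n^{1-c})\pmod 1$. In the uniform case, $b$ is independent of $a$. We may assume $s\ne0$.

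In each part we simulate a crowd with $\|F\|_D\ge1/(Cn^2)$, up to total variation $O(n^{1-c}+n^{-c/2})$ per observation. We choose $c$ so large that the total simulation error is $o(1)$.

A hypothesis of accuracy $d^{-3}$, clipped to $[-1,1]$, has correlation at least $\|F\|_D^2/2$ with fresh labels. In the uniform case, each fresh simulated label has mean zero given its features. Estimating this correlation distinguishes the two cases, contradicting Assumption 1.

**(a)** Let $d=n+1$, $z=(z_0,z')$, and $K=4\lfloor n/4\rfloor$. For $j=0,\dots,K$, put $\tau_j=j-K/2$. Expert $j$ has probability $2^{-K}\binom Kj$ and reports $(-1)^j\operatorname{sign}(ns^\top z'-\tau_jz_0)$. With $u=ns^\top z'/z_0$,
$$F(z)=\operatorname{sign}(z_0)\,G(u),\qquad G(u)=2^{-K}\sum_j(-1)^j\binom Kj\operatorname{sign}(u-\tau_j).$$
Between $\tau_j$ and $\tau_{j+1}$ we have $|G|=2^{1-K}\binom{K-1}j$. Hence $|G(u)|\ge1/(C\sqrt n)$ for almost every $|u|\le1$. The variable $u$ is Cauchy with scale between $n$ and $n^{3/2}$, so $\|F\|_D^2\ge n^{-5/2}/C$.

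Let $\delta=n^{-c}$. Define $G_\delta$ by replacing each $\operatorname{sign}(t)$ with
$$\frac2\pi\arctan\frac t\delta=\frac2\pi\int_0^\infty e^{-2\pi\delta\xi}\sin(2\pi\xi t)\frac{d\xi}\xi.$$
Since $u$ has bounded density, $\mathbb E|G(u)-G_\delta(u)|\le C\sqrt\delta$. The binomial theorem gives
$$G_\delta(u)=\int_0^\infty\sin(2\pi\xi u)\,d\nu(\xi),\qquad d\nu=\frac2\pi\sin^K(\pi\xi)\,e^{-2\pi\delta\xi}\frac{d\xi}\xi.$$
The measure $\nu$ is positive, with total mass $O(\log(1/\delta)/\sqrt K)\le1$. Moreover $\nu([0,1/4])=e^{-\Omega(n)}$.

To simulate an observation, draw $z_0\sim\mathcal N(0,1)$. With probability $1-\nu(\mathbb R_+)$, output a standard Gaussian $z'$ and a fair label. Otherwise:

1. Draw $\xi$ proportionally to $\nu$, and take a fresh pair $(a,b)$.
2. Draw $z'$ from $\mathcal N(0,I)$ conditioned on $\xi nz'/z_0\equiv a\pmod1$. This amounts to one-dimensional discrete Gaussian sampling in each coordinate.
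3. Output a label of mean $\operatorname{sign}(z_0)\sin(2\pi b)$.

Except with probability $e^{-\Omega(n)}$, we have $\xi n/|z_0|\ge\sqrt n/4$. A Gaussian of this width is within $e^{-\Omega(n)}$ of uniform modulo $1$. Up to this error, $z'$ is therefore standard Gaussian and independent of $(z_0,\xi)$.

In the LWE case, $b=\xi u+O(n^{1-c})\pmod1$. The label then has conditional mean $\operatorname{sign}(z_0)G_\delta(u)+O(n^{1-c})$, as required.

This simulates categorical labels. For disjoint pairs, output $(z''+z)/\sqrt2$ and $(z''-z)/\sqrt2$, with $z''$ an independent standard Gaussian, and use the scale invariance of $F$.

**(b)** Let $d=n$ and $\kappa=1/(8\pi n^2)$. On $|t|\le n$, define
$$\phi_\pm(t)=\frac t{2n}\pm\kappa\sin(2\pi nt).$$
Both functions are odd and increasing, and they extend to continuously differentiable links with limits $\pm1$. Take the equal mixture of the experts $(s,\phi_+)$ and $(-s,\phi_-)$. Then $F(z)=\kappa\sin(2\pi ns^\top z)$ whenever $|s^\top z|\le n$, which fails for $z=D$ with probability $e^{-\Omega(n)}$. In particular, $\|F\|_D\ge\kappa/2$ for large $n$.

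For each pair $(a_i,b_i)$, draw $X_i$ from $\mathcal N(0,I)$ conditioned on $nX_i\equiv a_i\pmod1$. Answer each comparison of $i$ with $j$ by an independent label of mean $\kappa\sin(2\pi(b_i-b_j))$. In the LWE case, this simulates the crowd to the stated accuracy, however often samples are reused. ∎
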